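\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Li}{\operatorname{Li}}
\newcommand{\Link}{\operatorname{Link}}
\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\argmin}{\operatorname{argmin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
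\newcommand{\pf}{\noindent\textbf{Proof.} }

\title{Most Convex Functions on Hilbert Space\\ Are Projectively Congruent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baire category is commonly used to find properties of a typical convex function, such as having a unique minimizer. This paper shows that on a separable, infinite-dimensional Hilbert space, with the topology of Mosco convergence, there is essentially only one typical convex function. There is a closed convex cone $\K$ such that, for a generic convex function, the cone over the epigraph is a rotated copy of $\K$. It follows that any two generic proximal mappings are conjugate by rigid motions, up to an error that is arbitrarily small uniformly on bounded sets. It also follows that the linear perturbations of a single generic convex function have, as their sets of minimizers, isometric copies of all nonempty bounded closed convex sets. Projective maps are needed in the main theorem: every affine equivalence class of convex functions is meagre.
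\end{abstract}

\section{Introduction}\label{sec:intro}

What does a typical convex function look like? Following Wang's work on monotone operators \cite{wang}, Planiden and Wang \cite{pw} metrized the proximal mappings on $\R^n$ and proved that most convex functions, in the sense of Baire category, have a unique minimizer; see also \cite{pw2}. They proposed passing to infinite dimensions, and working with the functions themselves. Their metric describes two kinds of convergence of proximal mappings that agree on $\R^n$: uniform convergence on bounded sets, and pointwise convergence, which is graphical convergence of the subdifferentials. On an infinite-dimensional space these lead to the Attouch--Wets topology and the Mosco topology, respectively. Beer and Lucchetti \cite{bl} showed that generic well-posedness holds in the first and fails in the second.

Here we identify the typical function in the Mosco topology. Let $H$ be a separable, infinite-dimensional real Hilbert space. To a proper, lower semicontinuous, convex function $f$ on $H$ we attach the cone over its epigraph,
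$$K_f:=\overline{\{t(x,r,1):t\geq0,\ r\geq f(x)\}}\subseteq H\times\R\times\R.$$
This cone determines $f$. We call $f$ and $g$ \emph{projectively congruent} if a surjective linear isometry of $H\times\R\times\R$ maps $K_f$ onto $K_g$. We find a generic set $\G$ of convex functions with the following properties.
\begin{itemize}
\item[1)] Any two functions in $\G$ are projectively congruent (Theorem \ref{thm:main}).
\item[2)] For any $f,g\in\G$ there are rigid motions $\phi_k$ of $H$ such that the proximal mappings and Moreau envelopes of $f\circ\phi_k$ converge to those of $g$ \emph{uniformly} on bounded sets (Theorem \ref{thm:prox}).
\item[3)] For every $f\in\G$ and every nonempty bounded closed convex set $C\subseteq H$, there is a dense set of $v\in H$ for which $\argmin(f-\ip{v}{\cdot})$ is an isometric copy of $C$ (Theorem \ref{thm:min}).
\end{itemize}
All three rest on a theorem about cones: most closed convex cones in $H$ are congruent to a single cone $\K$, which we characterize (Theorem \ref{thm:cones}). The cone $\K$ is congruent to its dual, and has a copy of every separable pointed cone among its exposed faces. Statement 1) is false in finite dimensions, and it is false if projective congruence is replaced by affine equivalence (Proposition \ref{prop:sharp}).

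Earlier generic results on convex functions \cite{bl,il,pw,pw2}, and on nonexpansive mappings under pointwise convergence \cite{rt}, concern particular properties. We are not aware of one that determines the generic object. The closest precedent is linear: Eisner and M\'atrai \cite{em} proved that, in the strong operator topology, most Hilbert space contractions are unitarily equivalent to one shift. Our characterization of $\K$ is modelled on the extension properties of the Gurarii space \cite{lusky} and the Poulsen simplex \cite{los}, viewed as Fra\"iss\'e limits in \cite{kk,lupini}. The Poulsen simplex has every metrizable simplex as a face, up to affine homeomorphism. In our setting the equivalence must be a rotation of the ambient space, so a cone and its dual have to be controlled by the same operator. Lemma \ref{lem:stable} is the step that makes this possible.

Section \ref{sec:prelim} fixes terminology and recalls standard facts. Section \ref{sec:space} places the convex functions inside a complete metric space of cones. The theorems are proved in Section \ref{sec:main}, and Section \ref{sec:conc} lists some open questions.

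\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

All Hilbert spaces are real and separable. The space $H$ is infinite-dimensional, while $X$ and $Y$ may have any dimension. In each space we fix a dense sequence, always denoted $(z_i)$. The projection onto a closed convex set $C$ is $P_C$. For sets $C_k$, the closed set $\Li C_k$ consists of all $x$ with $\dist(x,C_k)\to0$.

We write $\B(X,Y)$ for the set of linear operators of norm at most one, with the weak operator topology. It is compact and metrizable, and $\delta$ denotes a compatible metric. Weak and strong convergence of operators are meant pointwise. A \emph{unitary} is a surjective linear isometry, and a \emph{rigid motion} is a unitary followed by a translation.

The set of proper, lower semicontinuous, convex functions on $H$ is $\Gamma_0(H)$. For $f\in\Gamma_0(H)$, the Fenchel conjugate is $f^*$, the Moreau envelope is $e_1f(z):=\min_x\{f(x)+\frac12\|x-z\|^2\}$, and the proximal point $P_1f(z)$ is the point attaining this minimum. We put
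$$\Sol_f(v):=\argmin(f-\ip{v}{\cdot}).$$

\subsection{Definitions}

\begin{df}
A subset of a completely metrizable space is \emph{generic} if it contains a countable intersection of dense open sets, and \emph{meagre} if its complement is generic. By Baire's theorem, generic sets are dense.
\end{df}

\begin{df}
A \emph{cone} always means a nonempty closed convex cone. The \emph{dual} of a cone $L\subseteq X$ is $L^+:=\{y\in X:\ip{x}{y}\geq0\text{ for all }x\in L\}$. The sets $L\cap\nu^\perp$ with $\nu\in L^+$ are the \emph{exposed faces} of $L$. The cone $L$ is \emph{pointed} if $L\cap(-L)=\{0\}$. Cones $L\subseteq X$ and $M\subseteq Y$ are \emph{congruent} if $UL=M$ for some unitary $U:X\to Y$.
\end{df}

\begin{df}
A cone $K$ in a finite-dimensional Hilbert space $E$ is \emph{simplicial} if it is generated by a basis of $E$. Its dual, taken in $E$, is then generated by the dual basis.
\end{df}

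The next two notions are specific to this paper.

\begin{df}
A \emph{link} from a cone $L\subseteq X$ to a cone $M\subseteq Y$ is an operator $T\in\B(X,Y)$ such that
$$TL\subseteq M\quad\text{and}\quad T^*M\subseteq L.$$
The set of these operators is denoted $\Link(L,M)$.
\end{df}

The second inclusion is equivalent to $TL^+\subseteq M^+$, so $\Link(L,M)=\Link(L^+,M^+)$. Compositions and adjoints of links are links. The set $\Link(L,M)$ contains $0$, and it is closed in $\B(X,Y)$ because cones are weakly closed. A unitary $U$ is a link if and only if $UL=M$.

\begin{df}\label{df:sat}
A cone $L\subseteq X$ is \emph{saturated} if it satisfies the following two conditions.
\begin{itemize}
\item[\rm(S1)] There are simplicial cones $K_k$ and $S_k\in\Link(K_k,L)$ such that $S_kS_k^*\to\Id$ strongly.
\item[\rm(S2)] For every simplicial cone $K$ and every $T\in\Link(K,L)$, there are $T_k\in\Link(K,L)$ such that $T_k\to T$ weakly and $\|T_k^*T_k-\Id\|\to0$.
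\end{itemize}
\end{df}

\subsection{Facts}

\begin{fact}[\cite{bc}]\label{fact:moreau}
For a cone $L$ we have $L^{++}=L$. Moreover, $p=P_Lz$ if and only if $p\in L$, $p-z\in L^+$ and $\ip{p}{p-z}=0$. In that case $p-z=P_{L^+}(-z)$.
\end{fact}

\begin{fact}[\cite{bc}]\label{fact:prox}
Let $f\in\Gamma_0(H)$. Then $f(x)+f^*(v)\geq\ip{x}{v}$ for all $x,v$, and
$$f(x)+f^*(v)=\ip{x}{v}\iff v\in\partial f(x)\iff x\in\Sol_f(v)\iff x=P_1f(x+v).$$
The mapping $P_1f$ is nonexpansive and $\nabla e_1f=\Id-P_1f$. The range of $\partial f$ is dense in $\dom f^*$. If $x_k\in\Sol_f(v_k)$, $x_k\to x$ weakly and $v_k\to v$, then $x\in\Sol_f(v)$.
\end{fact}

\begin{fact}[{\cite{mosco}, \cite[Chapter 3]{attouch}}]\label{fact:mosco}
For $f_k,f\in\Gamma_0(H)$, the following statements are equivalent.
\begin{itemize}
\item[a)] $f_k\to f$ in the sense of Mosco: $f(x)\leq\liminf f_k(x_k)$ whenever $x_k\to x$ weakly, and for every $x$ there are $x_k\to x$ with $f_k(x_k)\to f(x)$.
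\item[b)] $P_1f_k\to P_1f$ pointwise and $e_1f_k(0)\to e_1f(0)$.
\item[c)] $\epi f\subseteq\Li\epi f_k$ and $\epi f^*\subseteq\Li\epi f_k^*$.
\end{itemize}
\end{fact}

Throughout, $\Gamma_0(H)$ carries the topology of this convergence. It is given by the metric
$$d(f,g):=|e_1f(0)-e_1g(0)|+\sum_{i=1}^\infty2^{-i}\min\{1,\|P_1f(z_i)-P_1g(z_i)\|\}.$$

\section{The Complete Metric Space of Cones}\label{sec:space}

Let $\C(X)$ be the set of cones in $X$, with the metric
$$d(L,M):=\sum_{i=1}^\infty2^{-i}\min\{1,\|P_Lz_i-P_Mz_i\|\}.$$
Thus $L_k\to L$ means that $P_{L_k}\to P_L$ pointwise. By Fact \ref{fact:moreau}, this is equivalent to $L_k^+\to L^+$.

\begin{lem}\label{lem:conv}
We have $L_k\to L$ if and only if $L\subseteq\Li L_k$ and $L^+\subseteq\Li L_k^+$.
\end{lem}
\pf Necessity is clear. Assume the inclusions and fix $z$. Put $p:=P_Lz$, $r:=p-z$, $a_k:=P_{L_k}z$ and $b_k:=a_k-z$. Choose $p_k\in L_k$ and $r_k\in L_k^+$ with $p_k\to p$ and $r_k\to r$. The sequence $a_k-p=b_k-r$ is bounded, so Fact \ref{fact:moreau} gives
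$$\|a_k-p\|^2=\ip{a_k-p_k}{b_k-r_k}+o(1)\leq\ip{p_k}{r_k}+o(1)\to0.$$
Hence $P_{L_k}z\to P_Lz$.\qed

\medskip
Since lower limits are closed, it suffices to check the two inclusions on dense sequences in $L$ and $L^+$. The same is true of Fact \ref{fact:mosco}(c).

\begin{prop}
The metric space $(\C(X),d)$ is separable and complete.
\end{prop}
\pf It is homeomorphic to a subset of $X^{\mathbb N}$, so it is separable. If $(L_k)$ is Cauchy, the nonexpansive mappings $P_{L_k}$ converge pointwise to a mapping $P$. The set $L:=\Li L_k$ is a cone, and $\Li L_k^+\subseteq L^+$. Passing to the limit in Fact \ref{fact:moreau} gives $Pz\in L$, $Pz-z\in L^+$ and $\ip{Pz}{Pz-z}=0$. Therefore $P=P_L$.\qed

\medskip
For cones $A,B\subseteq X$, define
$$\C(A,B):=\{L\in\C(X):A\subseteq L,\ B\subseteq L^+\}.$$
This set is closed, hence complete. To bring in functions, let
$$\widehat H:=H\times\R\times\R,\qquad u:=(0,1,0),\qquad w:=(0,0,1).$$
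The definitions of $K_f$ and $f^*$ give $u\in K_f$, $w\in K_f^+$, and
\begin{equation}\label{eq:slices}
(x,r,1)\in K_f\iff r\geq f(x),\qquad(-v,1,s)\in K_f^+\iff s\geq f^*(v).
\end{equation}
Together with Fact \ref{fact:prox}, this shows that for $(x,r,1)\in K_f$ and $(-v,1,s)\in K_f^+$,
\begin{equation}\label{eq:orth}
(x,r,1)\perp(-v,1,s)\iff x\in\Sol_f(v),\ r=f(x),\ s=f^*(v).
\end{equation}

\begin{prop}\label{prop:homeo}
The mapping $f\mapsto K_f$ is a homeomorphism of $\Gamma_0(H)$ onto an open subset of $\C(\R_+u,\R_+w)$. In particular, $\Gamma_0(H)$ is separable and completely metrizable.
\end{prop}
\pf Let $\mathcal O$ consist of those $L\in\C(\R_+u,\R_+w)$ with $L\not\subseteq w^\perp$ and $L^+\not\subseteq u^\perp$. These conditions say that $P_Lw\neq0$ and $P_{L^+}u\neq0$, so $\mathcal O$ is open. By \eqref{eq:slices}, $f\mapsto K_f$ is injective and takes values in $\mathcal O$.

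Let $L\in\mathcal O$. The points of $L$ with positive last coordinate are dense in $L$, because a small multiple of one such point can be added to any point of $L$. So $L$ is the smallest cone containing its slice $\{z\in L:\ip{z}{w}=1\}$. Likewise, $L^+$ is the smallest cone containing its slice $\{z\in L^+:\ip{z}{u}=1\}$. The set $\{(x,r):(x,r,1)\in L\}$ is nonempty, closed, convex and stable under increasing $r$. Any point of the second slice gives a continuous affine function below it. It is therefore the epigraph of some $f\in\Gamma_0(H)$, and $L=K_f$.

By \eqref{eq:slices} and this description by slices, $K_f\subseteq\Li K_{f_k}$ is equivalent to $\epi f\subseteq\Li\epi f_k$, and $K_f^+\subseteq\Li K_{f_k}^+$ is equivalent to $\epi f^*\subseteq\Li\epi f_k^*$. Now compare Lemma \ref{lem:conv} with Fact \ref{fact:mosco}.\qed

\section{Main Results}\label{sec:main}

We prove first that there is at most one saturated cone up to congruence, and then that most cones are saturated. The theorems on functions come last.

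\subsection{Uniqueness of saturated cones}

The key lemma says that a link from a simplicial cone survives any small perturbation of the target.

\begin{lem}\label{lem:stable}
Let $K\subseteq E$ be simplicial, let $L_k\to L$ in $\C(X)$, and let $S\in\Link(K,L)$. Then there are $S_k\in\Link(K,L_k)$ with $\|S_k-S\|\to0$.
\end{lem}
\pf Let $(g_i)$ be a basis generating $K$, and let $(n_j)$ be the dual basis. Define linear operators $S_k',S_k'':E\to X$ by
$$S_k'g_i:=P_{L_k}Sg_i,\qquad S_k''n_j:=P_{L_k^+}Sn_j.$$
Both sequences converge to $S$ in norm, since $Sg_i\in L$ and $Sn_j\in L^+$. Each of these operators satisfies one of the two required inclusions.

To satisfy both, give the linear operators from $E$ to $X$ the Hilbert--Schmidt inner product, and consider the cone
$$\mathcal A_k:=\{R:Rg_i\in L_k\text{ for all }i\}.$$
Let $R_k$ be the projection of $S_k''$ onto $\mathcal A_k$, and put $N_k:=R_k-S_k''$. As $S_k'\in\mathcal A_k$, we have $\|N_k\|_{\rm HS}\leq\|S_k'-S_k''\|_{\rm HS}\to0$. By Fact \ref{fact:moreau}, $N_k\in\mathcal A_k^+$. For $x\in L_k$ the rank-one operator $\ip{n_j}{\cdot}x$ belongs to $\mathcal A_k$, and its inner product with $N_k$ is $\ip{N_kn_j}{x}$. Hence $N_kn_j\in L_k^+$, and so $R_kn_j=S_k''n_j+N_kn_j\in L_k^+$.

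Thus $R_kK\subseteq L_k$, $R_kK^+\subseteq L_k^+$ and $R_k\to S$. Take $S_k:=R_k/\max\{1,\|R_k\|\}$.\qed

\medskip
The next proof uses the Baire category scheme by which most contractions are shown to be unitary in the weak operator topology \cite{eisner}.

\begin{prop}\label{prop:unique}
Let $L\subseteq X$ and $M\subseteq Y$ be saturated. Then the unitaries form a generic subset of $\Link(L,M)$. In particular, $L$ and $M$ are congruent.
\end{prop}
\pf For $x\in X$ and $\epsilon>0$, the set
$$O(x,\epsilon):=\{T\in\Link(L,M):\|Tx\|>\|x\|-\epsilon\}$$
is open, because the norm is weakly lower semicontinuous. To see that it is dense, let $\mathcal W$ be an open neighborhood of a link $T$. By (S1) for $L$, there are a simplicial cone $K$ and $S\in\Link(K,L)$ with $TSS^*\in\mathcal W$ and $\|S^*x\|>\|x\|-\epsilon$. By (S2) for $M$, there are $R_k\in\Link(K,M)$ with $R_k\to TS$ weakly and $R_k^*R_k\to\Id$. The links $R_kS^*$ converge weakly to $TSS^*$, and $\|R_kS^*x\|\to\|S^*x\|$. For large $k$ they lie in $\mathcal W\cap O(x,\epsilon)$.

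Every element of $\bigcap_{i,m}O(z_i,1/m)$ is an isometry, so most links are isometries. The same holds in $\Link(M,L)$, and $T\mapsto T^*$ is a homeomorphism between the two spaces of links. Hence for most $T$, both $T$ and $T^*$ are isometries. Such $T$ exist, since $\Link(L,M)$ is a nonempty compact metrizable space.\qed

\medskip
We also need to choose congruences close to a given embedding. The following is a statement of the type of Effros' theorem \cite{effros}.

\begin{lem}\label{lem:lift}
Let $L\subseteq X$ be saturated, let $M\subseteq Y$ be any cone, and let $J\in\Link(L,M)$ be an isometry. If $M_k\to M$ and each $M_k$ is saturated, then there are unitaries $U_k:X\to Y$ such that $U_kL=M_k$ and $U_k\to J$ strongly.
\end{lem}
\pf Let $K$ be simplicial and $S\in\Link(K,L)$. Lemma \ref{lem:stable} gives $R_k\in\Link(K,M_k)$ with $R_k\to JS$. Since $R_kS^*\in\Link(L,M_k)$,
$$\limsup_{k\to\infty}\delta\big(J,\Link(L,M_k)\big)\leq\delta(J,JSS^*).$$
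By (S1), the right-hand side can be made arbitrarily small. Proposition \ref{prop:unique} then gives unitaries $U_k\in\Link(L,M_k)$ that converge weakly to $J$. The convergence is strong because $\|U_kx\|=\|Jx\|$.\qed

\subsection{Most cones are saturated}

Call a pair $(A,B)$ of cones in $X$ \emph{admissible} if both are pointed, $A\perp B$, and $X_0:=(A\cup B)^\perp$ is infinite-dimensional. Then $A\in\C(A,B)$, so this space is nonempty. Different admissible pairs will give the results on cones, on functions and on minimizers.

\begin{lem}\label{lem:simplicial}
Let $(A,B)$ be admissible and $L\in\C(A,B)$. There are cones $L_k\to L$ in $\C(A,B)$, finite-dimensional subspaces $E_k$ with $P_{E_k}\to\Id$ strongly, and simplicial cones $K_k$ in $E_k$, such that the inclusion of $E_k$ in $X$ is a link from $K_k$ to $L_k$.
\end{lem}
\pf \emph{Step 1: reduction to finite dimensions.} Write $X=X_A\oplus X_B\oplus X_0$, where $X_A$ and $X_B$ are the closed spans of $A$ and $B$. The set $A^+\cap X_A$ spans a dense subspace of $X_A$, because a vector of $X_A$ orthogonal to it lies in $A\cap(-A)$. The same applies to $B$.

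Let $(g_i)$ be dense in $L\subseteq B^+$, and let $(n_j)$ be dense in $L^+\subseteq A^+$. Choose dense sequences $(a_i)$ in $A^+\cap X_A$ and $(b_i)$ in $B^+\cap X_B$ whose even terms are $a_{2j}=P_{X_A}n_j$ and $b_{2i}=P_{X_B}g_i$. Fix $k$, which we mostly omit from the notation, and put
\begin{gather*}
E_A:=\spn\{a_i:i\leq2k\},\qquad E_B:=\spn\{b_i:i\leq2k\},\\
E_0:=P_{X_0}\big(\spn\{g_i,n_i,z_i:i\leq k\}\big).
\end{gather*}
Let $Q$ be the projection onto $E_A\oplus E_B\oplus E_0$. Then $Q\to\Id$ strongly as $k\to\infty$. Take orthonormal vectors $q_1,\ldots,q_{2k}\in X_0\cap E_0^\perp$, and for $i,j\leq k$ set
$$g_i':=Qg_i+q_i/k,\qquad n_j':=Qn_j+q_{k+j}/k.$$
By construction, $g_i-Qg_i\in X_A$ and $n_j-Qn_j\in X_B$. Since $X_A\perp X_B$, it follows that for $a\in A$ and $b\in B$,
\begin{equation}\label{eq:pos}
\ip{g_i'}{n_j'}=\ip{g_i}{n_j}\geq0,\quad\ip{Qa}{n_j'}=\ip{a}{n_j}\geq0,\quad\ip{g_i'}{Qb}=\ip{g_i}{b}\geq0.
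\end{equation}
Let $E=E_k$ be the sum of $E_A$, $E_B$ and a finite-dimensional subspace of $X_0$ that contains $E_0$ and the $q_i$. Choose it so that $N:=\dim E\geq6k$.

\emph{Step 2: nonnegative coordinates.} Put $V:=E_A+\spn\{g_i'\}$ and $W:=E_B+\spn\{n_j'\}$. Elements of $V$ and $W$ have unique expressions
$$\xi=x+\sum_is_ig_i',\qquad\eta=y+\sum_jt_jn_j',\qquad x\in E_A,\ y\in E_B,\ s,t\in\R^k.$$
Define linear maps from $V$ and $W$ into $\R^N=\R^{2k}\times\R^{2k}\times\R^k\times\R^k\times\R^{N-6k}$ by
\begin{align*}
\alpha\xi&:=\big((\ip{x}{a_i})_{i\leq2k},\ 0,\ s,\ (\ip{x}{n_j'})_{j\leq k},\ 0\big),\\
\beta\eta&:=\big(0,\ (\ip{b_i}{y})_{i\leq2k},\ (\ip{g_i'}{\eta})_{i\leq k},\ t,\ 0\big).
\end{align*}
Both are injective, and $\ip{\alpha\xi}{\beta\eta}=\ip{\xi}{\eta}$ because $x\perp y$. That is, $\beta^*\alpha=P_W$ on $V$. By \eqref{eq:pos} and the choice of $a_i$ and $b_i$, the map $\alpha$ sends $QA$ and each $g_i'$ into $\R^N_+$, and $\beta$ sends $QB$ and each $n_j'$ into $\R^N_+$.

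We extend $\alpha$ to a linear isomorphism $\Theta:E\to\R^N$ with $\beta^*\Theta=P_W$. The space $Z:=E\cap W^\perp$ has the same dimension as $\ker\beta^*$, and $\alpha$ maps $V\cap Z$ injectively into $\ker\beta^*$. Extend $\alpha|_{V\cap Z}$ to an isomorphism of $Z$ onto $\ker\beta^*$. Together with $\alpha$, this defines $\Theta$ on $V+Z$, and $\beta^*\Theta=P_W$ there. As $\beta^*$ maps onto $W$, we can extend $\Theta$ to $E$ while keeping this identity. If $\Theta\xi=0$, then $\xi\in Z$ and hence $\xi=0$. So $\Theta$ is an isomorphism.

\emph{Step 3: the cones.} The cone $K_k:=\Theta^{-1}(\R^N_+)$ is simplicial, and it contains $QA$ and each $g_i'$. Since $\ip{\xi}{\eta}=\ip{\Theta\xi}{\beta\eta}$ for $\xi\in E$ and $\eta\in W$, its dual contains $QB$ and each $n_j'$. Define
$$L_k:=\overline{K_k+A}.$$
The projections $P_E$ and $Q$ agree on $X_A\oplus X_B$. Hence $P_EL_k\subseteq K_k\subseteq L_k$, so the inclusion is a link, and in particular $K_k^+\subseteq L_k^+$. We also have $B\subseteq L_k^+$, because $B\perp A$ and $P_EB\subseteq K_k^+$. Finally, $g_i'\in L_k$ and $n_j'\in L_k^+$ tend to $g_i$ and $n_j$ as $k\to\infty$. By Lemma \ref{lem:conv}, $L_k\to L$.\qed

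\begin{prop}\label{prop:generic}
If $(A,B)$ is admissible, then the saturated cones are generic in $\C(A,B)$.
\end{prop}
\pf All sets of cones below are taken inside $\C(A,B)$.

\emph{Condition {\rm(S1)}.} Let $O_m$ be the set of $L$ for which there is a link $S$ from some simplicial cone to $L$ with $\|SS^*z_i-z_i\|<1/m$ for $i\leq m$. This set is open by Lemma \ref{lem:stable} and dense by Lemma \ref{lem:simplicial}. Every $L\in\bigcap_mO_m$ satisfies (S1).

\emph{Condition {\rm(S2)} for a fixed simplicial cone $K\subseteq\R^n$.} Let $\mathcal W$ belong to a countable base of $\B(\R^n,X)$. Let $O(\mathcal W)$ be the set of $L$ such that $\Link(K,L)$ meets $\mathcal W$. Let $O_m(\mathcal W)$ be the set of $L$ such that some $T\in\Link(K,L)\cap\mathcal W$ has $\|T^*T-\Id\|<1/m$. The latter set is open by Lemma \ref{lem:stable}. We claim that its closure contains $O(\mathcal W)$.

Let $T\in\Link(K,L)\cap\mathcal W$. Form the usual isometric dilation $S:\R^n\to X\times\R^n$ and the cone $M$ given by
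$$S\xi:=\big(T\xi,(\Id-T^*T)^{1/2}\xi\big),\qquad M:=\overline{(L\times\{0\})+SK}.$$
Since $T^*L\subseteq K$ and $S^*S=\Id$, we have $S\in\Link(K,M)$. Since $TK\subseteq L$, we have $L^+\times\{0\}\subseteq M^+$.

Let $(q_i)$ be an orthonormal basis of $X_0$. Let $V_k:X\times\R^n\to X$ be a unitary that fixes $X_0^\perp$ and $q_1,\ldots,q_k$ pointwise, sends $q_i$ to $q_{i+n}$ for $i>k$, and maps $\R^n$ onto $\spn\{q_{k+1},\ldots,q_{k+n}\}$. Then $V_k(x,0)\to x$ in norm and $V_k(0,\xi)\to0$ weakly. The cones $V_kM$ lie in $\C(A,B)$ and converge to $L$ by Lemma \ref{lem:conv}. The isometries $V_kS\in\Link(K,V_kM)$ converge weakly to $T$. So $V_kM\in O_m(\mathcal W)$ for large $k$, which proves the claim.

Thus $O(\mathcal W)\setminus O_m(\mathcal W)$ lies in the boundary of an open set, and is nowhere dense. A cone $L$ outside these countably many sets satisfies (S2) for $K$.

\emph{Condition {\rm(S2)} for all $K$.} By the previous step, most $L$ satisfy (S2) for every simplicial cone with rational generators. Fix such an $L$, an arbitrary simplicial $K\subseteq\R^n$, and $T\in\Link(K,L)$. Approximating the generators of $K$ gives rational simplicial cones $K_j$. The dual bases converge as well, so $K_j\to K$. Lemma \ref{lem:stable} gives $R_j\in\Link(K,K_j)$ with $R_j\to\Id$. Choose $T_j\in\Link(K_j,L)$ with $\delta(T_j,TR_j^*)<1/j$ and $\|T_j^*T_j-\Id\|<1/j$. The links $T_jR_j$ verify (S2) for $K$ and $T$.\qed

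\begin{lem}\label{lem:face}
Let $\nu\neq0$ and let $(A,\R_+\nu)$ be admissible. Then the cones $L$ with $L\cap\nu^\perp=A$ are generic in $\C(A,\R_+\nu)$.
\end{lem}
\pf Let $(y_l)$ be dense in $A^+$. The sets
$$O_{l,m}:=\{L:\dist(y_l+t\nu,L^+)<1/m\text{ for some }t\geq0\}$$
are open. Suppose that $L$ lies in all of them and $x\in L\cap\nu^\perp$. Then $\ip{x}{y_l}\geq-\|x\|/m$ for all $l$ and $m$, so $x\in A^{++}=A$. Hence $L\cap\nu^\perp=A$.

It remains to prove density. Given $L$, take dense sequences $(g_i)$ in $L$ and $(n_j)$ in $L^+$. For each $k$, choose a unit vector $q$ orthogonal to $A$, to $\nu$, and to $g_i,n_i$ for $i\leq k$. For $i,j\leq k$ put
$$g_i':=g_i+\frac{\nu}{k^2}+\frac qk,\qquad n_j':=n_j+|\ip{n_j}{\nu}|\frac qk,\qquad L_k:=\overline{A+\sum_{i\leq k}\R_+g_i'}.$$
Then $\ip{g_i'}{n_j'}\geq0$ and $\ip{g_i'}{\nu}>0$. So $L_k^+$ contains $\nu$ and each $n_j'$, and $L_k\to L$ by Lemma \ref{lem:conv}. Moreover, $y_l+t\nu\in L_k^+$ for large $t$, so $L_k\in O_{l,m}$.\qed

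\begin{thm}\label{thm:cones}
Up to congruence there is exactly one saturated cone $\K$. It has the following properties.
\begin{itemize}
\item[a)] The cones congruent to $\K$ form a generic subset of $\C(H)$.
\item[b)] $\K^+$ is congruent to $\K$.
\item[c)] Every pointed cone in a separable Hilbert space is mapped by a linear isometry onto an exposed face of $\K$.
\end{itemize}
\end{thm}
\pf Uniqueness is Proposition \ref{prop:unique}. Existence and a) follow from Proposition \ref{prop:generic} with $A=B=\{0\}$. Since $\Link(K,L)=\Link(K^+,L^+)$, the dual of a saturated cone is saturated, which gives b). For c), regard a pointed cone $A\subseteq Y$ as a cone in $Y\oplus H$, and take $\nu\in H\setminus\{0\}$. Proposition \ref{prop:generic} and Lemma \ref{lem:face} give a saturated $L\in\C(A,\R_+\nu)$ with $L\cap\nu^\perp=A$.\qed

\subsection{Most convex functions}

\begin{lem}\label{lem:translates}
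For a generic $f\in\Gamma_0(H)$, the translates $f(\cdot+z_i)$, $i\in\mathbb N$, are dense in $\Gamma_0(H)$.
\end{lem}
\pf Let $f,g\in\Gamma_0(H)$. Take dense sequences $(x_i,r_i)$, $(y_i,s_i)$, $(x_i',r_i')$ and $(y_i',s_i')$ in the epigraphs of $f$, $f^*$, $g$ and $g^*$, respectively. Given $k$, choose a unit vector $q$ orthogonal to $x_i,y_i,x_i',y_i'$ for $i\leq k$. Put $a_k:=Rq$ and
$$h_k(x):=\max_{j\leq k}\max\big\{\ip{y_j-q/k}{x}-s_j,\ \ip{y_j'+q/k}{x-a_k}-s_j'\big\}.$$
Choose $R=R(k)$ so large that $h_k(x_i)\leq r_i$ and $h_k(x_i'+a_k)\leq r_i'$ for $i\leq k$. The point $(y_j-q/k,s_j)$ lies in $\epi h_k^*$, and $(y_j'+q/k,s_j')$ lies in the epigraph of the conjugate of $h_k(\cdot+a_k)$. By Fact \ref{fact:mosco}(c), $h_k\to f$ and $h_k(\cdot+a_k)\to g$.

The mapping $(h,a)\mapsto h(\cdot+a)$ is continuous. Hence, for every nonempty open $O\subseteq\Gamma_0(H)$, the set $\bigcup_i\{h:h(\cdot+z_i)\in O\}$ is open and dense. Intersect these sets over a countable base.\qed

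\medskip
Let $\G$ be the set of $f\in\Gamma_0(H)$ such that the translates $f(\cdot+z_i)$ are dense in $\Gamma_0(H)$, and the cones $K_f$ and $K_{f(\cdot+z_i)}$, $i\in\mathbb N$, are all saturated. We can now prove the main theorem.

\begin{thm}\label{thm:main}
The set $\G$ is generic in $\Gamma_0(H)$, and $K_f$ is congruent to $\K$ for every $f\in\G$. In particular, any two functions in $\G$ are projectively congruent.
\end{thm}
\pf The pair $(\R_+u,\R_+w)$ is admissible. A generic set meets an open subspace in a generic subset of that subspace. So Propositions \ref{prop:homeo} and \ref{prop:generic} show that $K_f$ is saturated for a generic $f$. Each translation is a homeomorphism of $\Gamma_0(H)$, and Lemma \ref{lem:translates} then shows that $\G$ is generic. The congruence follows from Theorem \ref{thm:cones}.\qed

\begin{rem}\label{rem:dom}\rm
The translates of $f\in\G$ approximate every continuous affine function, and translation changes neither $\inf f$ nor $\dom f^*$. By Fact \ref{fact:mosco}(c), $\inf f=-\infty$ (compare \cite{bl}) and $\dom f^*$ is dense in $H$. If $(x,r,0)\in K_f$, then $r\geq\ip{v}{x}$ for all $v\in\dom f^*$, so $x=0$. Thus $K_f\cap w^\perp=\R_+u$. For $f,g\in\G$, a unitary mapping $K_f$ onto $K_g$ therefore induces a fractional-linear bijection between $\epi f$ and $\epi g$, after at most one point is removed from each.
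\end{rem}

Next we translate the theorem into the language of proximal mappings. The convergence in the conclusion is the one given by the formula for the metric in \cite{pw}. Note that $P_1(f\circ\phi)=\phi^{-1}\circ P_1f\circ\phi$ for a rigid motion $\phi$.

\begin{thm}\label{thm:prox}
For all $f,g\in\G$ there are rigid motions $\phi_k$ of $H$ such that
$$\phi_k^{-1}\circ P_1f\circ\phi_k\to P_1g\quad\text{and}\quad(e_1f)\circ\phi_k\to e_1g$$
uniformly on bounded subsets of $H$.
\end{thm}
\pf Choose $a_k\in\{z_i\}$ with $f_k:=f(\cdot+a_k)\to g$. Lemma \ref{lem:lift}, with $J=\Id$, gives unitaries $U_k$ of $\widehat H$ with $U_kK_g=K_{f_k}$ and $U_k\to\Id$ strongly. The orthonormal pairs $(U_ku,U_kw)$ tend to $(u,w)$. Composing two plane rotations, we get unitaries $R_k$ with
$$R_ku=U_ku,\qquad R_kw=U_kw,\qquad\|R_k-\Id\|\to0.$$
Then $V_k:=R_k^{-1}U_k$ fixes $u$ and $w$, so $V_k(x,r,t)=(O_kx,r,t)$ for a unitary $O_k$ of $H$. Put $\phi_k(x):=O_kx+a_k$ and $h_k:=f\circ\phi_k$. With $W_k:=V_k^{-1}R_kV_k$, we obtain
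$$K_{h_k}=V_k^{-1}K_{f_k}=W_kK_g,\qquad K_{h_k}^+=W_kK_g^+,\qquad\|W_k-\Id\|\to0.$$

Let $z$ range over a bounded set; all limits below are uniform in $z$. Put $x:=P_1g(z)$ and $v:=z-x$. By Fact \ref{fact:prox}, the quantities $x$, $v$, $g(x)=e_1g(z)-\frac12\|v\|^2$ and $g^*(v)=\ip{x}{v}-g(x)$ stay bounded. Apply $W_k$ to the orthogonal vectors $(x,g(x),1)$ and $(-v,1,g^*(v))$. For large $k$ the images are positive multiples of orthogonal vectors
$$(x_k,r_k,1)\in K_{h_k},\qquad(-v_k,1,s_k)\in K_{h_k}^+,$$
where $(x_k,r_k,v_k,s_k)\to(x,g(x),v,g^*(v))$. By \eqref{eq:orth}, $x_k=P_1h_k(x_k+v_k)$. Therefore
$$\|P_1h_k(z)-P_1g(z)\|\leq\|z-x_k-v_k\|+\|x_k-x\|\to0.$$
Since $h_k\geq\ip{v_k}{\cdot}-s_k$ and $h_k(x_k)=r_k$, we also have
$$\ip{v_k}{z}-s_k-\tfrac12\|v_k\|^2\leq e_1h_k(z)\leq r_k+\tfrac12\|z-x_k\|^2.$$
Both bounds tend to $g(x)+\frac12\|v\|^2=e_1g(z)$.\qed

\begin{rem}\rm
Density of translates gives pointwise convergence for every $g\in\Gamma_0(H)$, but it does not give uniform convergence. Take $g=\frac12\|\cdot\|^2$. A proximal mapping within $1/2$ of $P_1g=\frac12\Id$ on the closed unit ball maps that ball into itself, so it has a fixed point. No $f\in\G$ has a minimizer, so the conclusion of Theorem \ref{thm:prox} fails for this $g$.
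\end{rem}

We turn to minimizers. Theorem \ref{thm:cones}(c) by itself would describe solution sets only up to projective maps. The next lemma lets us remove the distortion. Fix $f\in\G$ and a bounded closed convex set $C\subseteq H$ with $0\in C$, and define
$$\mathcal Y:=\{(x,T,v)\in H\times\B(H,H)\times H:x+TC\subseteq\Sol_f(v)\}.$$
Both copies of $H$ carry the norm topology. By Fact \ref{fact:prox} the set $\mathcal Y$ is closed, so it is completely metrizable.

\begin{lem}\label{lem:approx}
Every $(x,T,v)\in\mathcal Y$ is the limit of points $(x_k,T_k,v_k)\in\mathcal Y$ such that
$$\|T_k^*T_k-\Id\|\to0\quad\text{and}\quad\sup_{y\in\Sol_f(v_k)}\dist(y,x_k+T_kC)\to0.$$
\end{lem}
\pf Let $X:=\widehat H\oplus H\oplus H$, and identify $\widehat H$ with its image under the inclusion $J:\widehat H\to X$. Put $p:=(x,f(x),1)$ and $\nu:=(-v,1,f^*(v))$. Define a linear operator $\Lambda:H\to X$ and a set $A\subseteq X$ by
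$$\Lambda c:=\big((Tc,\ip{v}{Tc},0),\ (\Id-T^*T)^{1/2}c,\ 0\big),\qquad A:=\R_+(p+\Lambda C).$$
The set $p+\Lambda C$ is convex and weakly compact, and $\ip{\cdot}{w}=1$ on it. So $A$ is a pointed cone. It is orthogonal to $\nu$ and to the last copy of $H$, so $(A,\R_+\nu)$ is admissible. For $c\in C$, both $x$ and $x+Tc$ lie in $\Sol_f(v)$, whence
$$J^*(p+\Lambda c)=(x+Tc,f(x+Tc),1)\in K_f.$$
Consequently $J$ is a link from $K_f$ to $M:=\overline{K_f+A}$. As $\nu\in K_f^+$, we get $M\in\C(A,\R_+\nu)$.

By Proposition \ref{prop:generic} and Lemma \ref{lem:face}, there are saturated cones $M_k\to M$ with $\nu\in M_k^+$ and $M_k\cap\nu^\perp=A$. By Lemma \ref{lem:lift}, there are unitaries $U_k:\widehat H\to X$ with $U_kK_f=M_k$ and $U_k\to J$ strongly. Then $U_k^*z\to z$ for $z\in\widehat H$, and
\begin{equation}\label{eq:face}
U_k^*\nu\in K_f^+,\qquad K_f\cap(U_k^*\nu)^\perp=U_k^*A.
\end{equation}
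From now on $k$ is large. Then $U_k^*\nu$ is a positive multiple of a vector $(-v_k,1,s_k)$, with $v_k\to v$.

Write the first coordinate of $U_k^*(p+\Lambda c)\in H\times\R\times\R$ as $y_k+N_kc$, with $N_k$ linear, and write the last coordinate as $\ell_k(c)$. We have $y_k\to x$, and $\ell_k(c)=\ip{p+\Lambda c}{U_kw}\to1$ uniformly on bounded sets. The identity $\ip{N_kc}{z}=\ip{\Lambda c}{U_k(z,0,0)}$ shows that $N_k\to T$ weakly. Also, uniformly on bounded sets,
$$\|N_kc\|^2=\|\Lambda c\|^2-\ip{\Lambda c}{U_ku}^2-\ip{\Lambda c}{U_kw}^2\to\|\Lambda c\|^2-\ip{v}{Tc}^2=\|c\|^2.$$
Thus $\|N_k^*N_k-\Id\|\to0$.

The face in \eqref{eq:face} contains points with last coordinate $1$. So \eqref{eq:orth} gives first $s_k=f^*(v_k)$, and then
$$\Sol_f(v_k)=\Phi_k(C),\qquad\text{where }\Phi_k(c):=\frac{y_k+N_kc}{\ell_k(c)}.$$
Let $x_k:=\Phi_k(0)$ and $N_k'c:=N_kc-(\ell_k(c)-\ell_k(0))x_k$. Then $x_k\to x$, $\|N_k'-N_k\|\to0$, and $\Phi_k(c)=x_k+N_k'c/\ell_k(c)$. Finally, put
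$$\theta_k:=\max\Big\{\|N_k'\|,\ \sup_C\ell_k\Big\},\qquad T_k:=N_k'/\theta_k.$$
Since $\theta_k\to1$, we have $T_k\to T$ in $\B(H,H)$ and $\|T_k^*T_k-\Id\|\to0$. For $c\in C$, the point
$$x_k+T_kc=x_k+\frac{\ell_k(c)}{\theta_k}\big(\Phi_k(c)-x_k\big)$$
lies on the segment from $\Phi_k(0)$ to $\Phi_k(c)$, hence in $\Sol_f(v_k)$. Its distance from $\Phi_k(c)$ tends to $0$ uniformly on $C$.\qed

\begin{thm}\label{thm:min}
Let $f\in\G$, and let $C\subseteq H$ be nonempty, bounded, closed and convex. Then for a dense set of $v\in H$ there are $x\in H$ and a linear isometry $T:H\to H$ such that
$$\argmin(f-\ip{v}{\cdot})=x+TC.$$
\end{thm}
\pf We may assume that $0\in C$. Let $O_{i,m}$ be the set of $(x,T,v)\in\mathcal Y$ such that $\|Tz_i\|>\|z_i\|-1/m$ and there is no $y$ satisfying
\begin{equation}\label{eq:bad}
y\in\Sol_f(v),\qquad\|y\|\leq m,\qquad\ip{z_i}{y-x-Tc}\geq1/m\ \text{ for all }c\in C.
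\end{equation}
The first condition is open. If \eqref{eq:bad} has solutions $y_k$ along a convergent sequence in $\mathcal Y$, then by Fact \ref{fact:prox} a weak cluster point of $(y_k)$ is a solution at the limit. So $O_{i,m}$ is open. It is dense by Lemma \ref{lem:approx}.

Let $(x,T,v)$ lie in every $O_{i,m}$. Then $T$ is an isometry. A point $y\in\Sol_f(v)$ outside the bounded closed convex set $x+TC$ could be strictly separated from it by some $z_i$, and would satisfy \eqref{eq:bad} for large $m$. Hence $\Sol_f(v)=x+TC$.

By Baire's theorem, such triples are dense in $\mathcal Y$. The space $\mathcal Y$ contains $(x_0,0,v_0)$ whenever $v_0\in\partial f(x_0)$. These $v_0$ are dense in $H$, by Fact \ref{fact:prox} and Remark \ref{rem:dom}.\qed

\begin{rem}\rm
A form of generic uniqueness does survive. When $C=\{0\}$, condition \eqref{eq:bad} does not involve $T$. The proof then shows that $\Sol_f(v)=\{x\}$ for most pairs $(x,v)$ in the graph of $\partial f$.
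\end{rem}

We finish with the limits of Theorem \ref{thm:main}. It has no analogue on $\R^n$, $n\geq1$. There the orthogonal group is compact, so each projective congruence class is closed, and there is more than one class. On $H$, projective maps cannot be replaced by affine ones, even non-isometric ones.

\begin{prop}\label{prop:sharp}
Fix $g\in\Gamma_0(H)$. The functions
\begin{equation}\label{eq:affine}
f(x)=\lambda g(Sx+a)+\ip{b}{x}+c,
\end{equation}
where $\lambda>0$, $a,b\in H$, $c\in\R$ and $S$ is a bounded invertible operator, form a meagre subset of $\Gamma_0(H)$. In particular, the approximate conjugacy in Theorem \ref{thm:prox} cannot be made exact on any generic set.
\end{prop}
\pf For $t>0$ put $f^t(x):=t^{-2}f(tx)$. Then $P_1f^t(z)=t^{-1}P_1f(tz)$ and $e_1f^t(0)=t^{-2}e_1f(0)$. Let $\iota$ be the indicator function of $\{0\}$. By Fact \ref{fact:mosco}(b), as $t\to\infty$ we have $f^t\to0$ if $f$ is Lipschitz on $H$, and $f^t\to\iota$ if $\dom f$ is bounded. Both kinds of functions are dense, by Fact \ref{fact:mosco}(c): take finite maxima of affine minorants, or restrictions to large balls.

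Fix a unit vector $z$, and choose $t_k\to\infty$ such that $\|P_1g^{t_k}(z)\|$ converges. Let $\mathcal D$ be the set of $f$ for which $(f^{t_k})$ has both $0$ and $\iota$ as cluster points. It is the intersection of the dense open sets
$$\bigcup_{k\geq m}\{f:d(f^{t_k},h)<1/m\},\qquad m\in\mathbb N,\ h\in\{0,\iota\},$$
so it is generic. The proximal mappings of $0$ and $\iota$ are $\Id$ and $0$, so $g\notin\mathcal D$.

If $f$ is given by \eqref{eq:affine}, then
$$f^t(x)=\lambda g^t(Sx+a/t)+\ip{b}{x}/t+c/t^2.$$
By Fact \ref{fact:mosco}(a), a subsequence of $(f^{t_k})$ converges to $h\in\{0,\iota\}$ exactly when the corresponding subsequence of $(g^{t_k})$ does. Hence $f\notin\mathcal D$.\qed

\section{Conclusion}\label{sec:conc}

On a separable, infinite-dimensional Hilbert space with the Mosco topology, most convex functions are obtained by slicing one cone. This determines the generic proximal mapping up to rigid motions and uniformly small errors on bounded sets. It also shows that the linear perturbations of a generic function have every possible bounded set of minimizers. Three questions remain open.
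\begin{itemize}
\item[1)] Our proof that $\K$ exists uses Baire category. Does $\K$ have a simple explicit model?
\item[2)] Is $S\K$ congruent to $\K$ for every bounded invertible operator $S$? Theorem \ref{thm:cones} gives only that, for each fixed $S$, most cones $L$ are congruent to $SL$.
\item[3)] Does Theorem \ref{thm:prox} have a counterpart for the resolvents of maximally monotone operators studied in \cite{wang}? There is no epigraph in that setting, so our method does not apply.
\end{itemize}

\end{document}
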